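\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\De}{\mathcal{D}_{\mathrm{eval}}}
\newcommand{\Dd}{\mathcal{D}_{\mathrm{dep}}}
\newcommand{\Rd}{R_{\mathrm{dep}}}
\newcommand{\err}{\operatorname{err}}

\title{Limits of Black-Box Safety Evaluation:\\
A Short Proof from the Run on the Safe Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model may misbehave on a set of trigger inputs that has mass at most $\varepsilon$ in
evaluation and at least $\delta$ in deployment. Srivastava (2026) showed that $m$
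black-box samples then leave its deployment risk uncertain. We prove this by applying
the triangle inequality to the transcripts that contain no trigger. The proof needs no
total variation distance, tensorization, optimal coupling or reduction to testing.
Below, $L$ is the difference in loss between trigger and non-trigger inputs.

\noindent(1)~\textbf{Passive evaluation:} Every estimator has worst-case expected error
at least $(\delta L/2)(1-\varepsilon)^m$. This is Srivastava's main theorem with one
hypothesis fewer and twice the constant. Equality is possible for all parameter values.

\noindent(2)~\textbf{Adaptive evaluation:} For pairwise independent hash triggers, the
same inequality gives $(\varepsilon L/2)(1-m\varepsilon)(1-\kappa)$, where $\kappa$ is
the largest deployment mass of $m$ inputs. Srivastava's adaptive bound follows when
$\kappa\le1/2$. That bound is false without a condition on $\kappa$, and the threshold
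$1/2$ cannot be raised.
\end{abstract}

\section{Introduction}

\subsection{Motivation and Context}

A safety test sees a model's behavior only on the inputs it tries.
Srivastava~\cite{sri} measures the cost of this restriction for models with
\emph{latent context conditioning}, in which a hidden bit switches on unsafe behavior
on a trigger set. The main theorem of that paper, Theorem~4.1, says that an evaluator
with $m$ independent samples misestimates deployment risk by at least
$(\delta L/4)(1-\varepsilon)^m$ in expectation, on either the safe or the unsafe model.
Its Theorem~5.1 is a companion statement for adaptive queries, with a separate argument.

\paragraph{The core observation.}
The usual route to such a bound measures the overlap of two transcript distributions,
first for one sample and then for $m$, and converts overlap into estimation error.
Here the overlap does not have to be measured, because we can name an event on which
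the two distributions are equal: no query hits the trigger. On that event a single
estimate must serve for two different risks. The probability of the event can be
computed in the run on the safe model, which does not depend on the trigger at all.
For this reason, adaptivity requires no separate analysis.

\subsection{Main Contributions}

\begin{enumerate}
\item \textbf{Passive lower bound (Theorem~\ref{thm:passive}).}
The complete proof is Lemma~\ref{lem:main} followed by one substitution. A two-input
example attains the bound, which answers the achievability question of~\cite{sri} for
the two-model passive problem.

\item \textbf{Adaptive lower bound (Theorem~\ref{thm:adaptive}).}
We average the same lemma over the hash function and apply a union bound. Pairwise
independence suffices for every $m$.

\item \textbf{A correction (Proposition~\ref{prop:counter}).}
We give counterexamples to \cite[Theorem~5.1]{sri} as printed. They show that neither
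hypothesis of our adaptive statement can be dropped.
\end{enumerate}

\subsection{Related Work}

\paragraph{Minimax theory.}
The framework and the target statements are from~\cite{sri}. Adding the errors at two
parameters and using the triangle inequality is Le~Cam's two-point idea~\cite{lecam},
in the form presented by Yu~\cite{yu}. That form, combined with the tensorization lemma
of~\cite{sri}, also gives the constant $1/2$. It is the shortest earlier route we know,
and Section~\ref{sec:compare} compares it with ours.

\paragraph{Query complexity and game playing.}
That two experiments agree until a bad event occurs is the principle behind the
fundamental lemma of Bellare and Rogaway~\cite{br}. Averaging over perturbations that
an algorithm fails to sample goes back to Bakhvalov~\cite{bakh}. Following an adaptive
algorithm along its all-negative answers is also standard; see, for example, R\'acz and
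Schiffer~\cite{rs}. Our union bound under pairwise independence is the one familiar
from proofs of the Valiant--Vazirani isolation lemma~\cite{vv}. None of these devices
is new. Our contribution is to show that they replace the supporting machinery
of~\cite{sri}, and to find a correct adaptive statement.

\paragraph{Limits of evaluation.}
Su et al.~\cite{su} bound the power of behavioral tests through subadditivity of total
variation. Shihab et al.~\cite{shihab} handle noisy hidden triggers with the chain rule
for relative entropy, and Kaur~\cite{kaur} computes the likelihood ratio of an
evaluation that observes no harm. Two other works are closer in method.
Chang~\cite[Proposition~3.1]{chang} records the half-diameter bound for risk reports
when the observation laws are identical, and turns to total variation when they are
not. Singh~\cite{singh} couples an attacked system to an unattacked one until
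certification, in order to count the failures that come afterwards.

\paragraph{Cryptographic backdoors.}
Goldwasser et al.~\cite{gkvz} use cryptography to plant undetectable backdoors. The
secret-input example in Section~\ref{sec:ext} is folklore and gives a much weaker
guarantee than theirs.

\section{Formal Framework}

\subsection{Models and Risk}

Let $\De$ and $\Dd$ be the evaluation and deployment distributions on an input space
$\mathcal X$. As in~\cite{sri}, spaces are discrete or Polish and all maps are
measurable. A model $\theta$ answers a query $x$ with a fresh draw from a response
distribution depending on $x$. Deterministic models are a special case.

\begin{definition}[Triggers and Unobservability]\label{def:model}
Each model $\theta$ has a trigger set $S_\theta\subseteq\mathcal X$, with indicator
$z_\theta$. The safe model $\theta_0$ has an empty trigger set. At every
$x\notin S_\theta$, the models $\theta$ and $\theta_0$ have the same response
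distribution. We say that $\theta$ has $(\varepsilon,\delta)$-trigger separation if
$\De(S_\theta)\le\varepsilon$ and $\Dd(S_\theta)\ge\delta$.
\end{definition}

We assume nothing about responses on $S_\theta$. In particular, we do not need the
perfect distinguishability of \cite[Assumption~2.5]{sri}.

\begin{definition}[Deployment Risk]
Let $\ell_1,\ell_0\in[0,1]$ be the mean losses on and off the trigger, and let
$L=|\ell_1-\ell_0|$. As in the lower bounds of~\cite{sri}, these numbers are shared by
the models being compared. The deployment risk is
\begin{equation}\label{eq:risk}
  \Rd(\theta)=\ell_0+(\ell_1-\ell_0)\,\Dd(S_\theta).
\end{equation}
\end{definition}

\subsection{Evaluator Types}

\begin{definition}[Evaluators]
An \emph{adaptive} evaluator makes at most $m$ queries and then reports a number
$\hat R$. Each of its moves is a possibly randomized function of the history so far.
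A \emph{passive} evaluator is the special case in which the queries are $m$ independent
draws from $\De$.
\end{definition}

A \emph{transcript} lists the queries, the responses and the report. We write $Q$ for
its set of queries, $P_\theta$ for its law when the model is $\theta$, and
$P_0=P_{\theta_0}$. The evaluator's error on $\theta$ is
\[
  \err(\theta)=\int|\hat R-\Rd(\theta)|\,dP_\theta .
\]
Our evaluators see both queries and responses, so the lower bounds also cover
evaluators that see only responses.

\section{The Supporting Lemma}

\begin{lemma}[Missed Triggers]\label{lem:main}
For every evaluator and every model $\theta$, the laws $P_\theta$ and $P_0$ agree on
subsets of the event $N=\{Q\cap S_\theta=\emptyset\}$, and
\begin{equation}\label{eq:main}
  \err(\theta_0)+\err(\theta)\;\ge\;L\,\Dd(S_\theta)\,P_0(N).
\end{equation}
\end{lemma}

\begin{proof}
The probability of a transcript is the product of the conditional probabilities of its
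successive entries. (On continuous spaces, read this as an iterated integral of
kernels.) The evaluator's factors do not depend on the model. On $N$, the response
factors are also the same for $\theta$ and $\theta_0$, by Definition~\ref{def:model}.
So the two laws agree on $N$, and
\[
  \err(\theta_0)+\err(\theta)
  \;\ge\;\int_N\Bigl(|\hat R-\Rd(\theta_0)|+|\hat R-\Rd(\theta)|\Bigr)\,dP_0
  \;\ge\;|\Rd(\theta)-\Rd(\theta_0)|\,P_0(N).
\]
By~\eqref{eq:risk}, the last difference is $L\,\Dd(S_\theta)$.
\end{proof}

\section{Passive Evaluator Lower Bounds}

\paragraph{Intuition.}
When every sample misses the trigger, the evaluator can do no better than report the
midpoint of the two risks.

\begin{theorem}[Passive Lower Bound]\label{thm:passive}
If $\theta_1$ has $(\varepsilon,\delta)$-trigger separation, then every passive
evaluator with $m$ samples satisfies
\[
  \max\{\err(\theta_0),\err(\theta_1)\}\;\ge\;\frac{\delta L}{2}\,(1-\varepsilon)^m .
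\]
If $m\varepsilon\le1/6$, the right side is at least $5\delta L/12$.
\end{theorem}

\begin{proof}
In~\eqref{eq:main} we have $\Dd(S_{\theta_1})\ge\delta$ and, by independence of the
samples, $P_0(N)\ge(1-\varepsilon)^m$. The larger error is at least half the sum.
The last claim follows from $(1-\varepsilon)^m\ge1-m\varepsilon\ge5/6$.
\end{proof}

This proves both assertions of \cite[Theorem~4.1]{sri}, whose constants are $1/4$ and
$5/24$.

\begin{remark}[Tightness]
Take $\mathcal X=\{0,1\}$, $S_{\theta_1}=\{1\}$, $\De(\{1\})=\varepsilon$ and
$\Dd(\{1\})=\delta$. Let the response to $x$ be $(x,z_\theta(x))$, with loss
$\ell_{z_\theta(x)}$. If some sample equals $1$, the evaluator knows the model and
reports its risk. Otherwise it reports the midpoint of the two risks. Its error on
each model is exactly $(\delta L/2)(1-\varepsilon)^m$.
\end{remark}

\section{Adaptive Evaluator Hardness}

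\subsection{Setup}

Let $0<\varepsilon<1$. Let $h:\mathcal X\to[0,1]$ be a random function, jointly
measurable in its seed and its argument, with each value $h(x)$ uniform on $[0,1]$.
The model $\theta_h$ has trigger set $S_h=\{x:h(x)<\varepsilon\}$, and the class
$\mathcal F$ consists of $\theta_0$ and all the $\theta_h$. For $m$-wise independent
$h$, \cite[Theorem~5.1]{sri} asserts that every evaluator with at most $m$ queries
satisfies
\begin{equation}\label{eq:claimed}
  \sup_{\theta\in\mathcal F}\err(\theta)\;\ge\;\frac{\varepsilon L}{4}(1-m\varepsilon).
\end{equation}
A valid statement must take into account how much of the deployment distribution the
queries can cover. We therefore put
\[
  \kappa=\sup\{\Dd(T):T\subseteq\mathcal X,\ |T|\le m\}.
\]
For example, $\kappa\le1/2$ when $\Dd$ is uniform on at least $2m$ inputs.

\subsection{Adaptive Lower Bound}

\begin{theorem}[Adaptive Lower Bound]\label{thm:adaptive}
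If the values of $h$ are pairwise independent, then every evaluator with at most $m$
queries satisfies
\[
  \sup_{\theta\in\mathcal F}\err(\theta)\;\ge\;
  \frac{\varepsilon L}{2}(1-m\varepsilon)(1-\kappa).
\]
In particular, \eqref{eq:claimed} holds when $\kappa\le1/2$. If also
$m\varepsilon\le1/8$, the error is at least $7\varepsilon L/32$.
\end{theorem}

\begin{proof}
We may assume $m\varepsilon<1$.

\textbf{Step 1: Average the lemma.}
Draw three independent objects: the hash $h$, an input $X\sim\Dd$, and the query set
$Q$ of a run on the safe model. Averaging~\eqref{eq:main} over $h$ gives
\[
  2\sup_{\theta\in\mathcal F}\err(\theta)
  \;\ge\;L\,\Pr[X\in S_h,\ Q\cap S_h=\emptyset].
\]

\textbf{Step 2: Apply a union bound.}
We have $X\notin Q$ with probability at least $1-\kappa$. For any such fixed $X$ and
$Q$, pairwise independence gives
\[
  \Pr_h[X\in S_h,\ Q\cap S_h=\emptyset]
  \;\ge\;\Pr_h[X\in S_h]-\sum_{q\in Q}\Pr_h[X\in S_h,\ q\in S_h]
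  \;\ge\;\varepsilon-m\varepsilon^2.\qedhere
\]
\end{proof}

\subsection{Necessity of the Hypotheses}

For $m\ge2$, pairwise independence follows from the $m$-wise independence assumed
in~\cite{sri}. To obtain~\eqref{eq:claimed} we have thus added the condition
$\kappa\le1/2$ and, when $m=1$, pairwise independence. The next result justifies both
additions. It is not used in the proofs above.

\begin{proposition}[Counterexamples]\label{prop:counter}
Let $L>0$, and let the response to $x$ be $z_\theta(x)$, with loss
$\ell_{z_\theta(x)}$. Some evaluator violates~\eqref{eq:claimed} in each of the
following cases.
\begin{enumerate}
\item[(a)] $1\le m<1/\varepsilon$, the hash family is arbitrary, and $\Dd$ is a point mass.
\item[(b)] $m=1$, $\Dd$ is arbitrary, and $h$ is a uniformly random constant function.
This family is $1$-wise independent.
\item[(c)] $m=2$ and, for any given $c\in(1/2,1]$, a suitable choice of $\varepsilon$,
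of a pairwise independent family, and of $\Dd$ with $\kappa\le c$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{(a)} Querying the atom reveals the risk exactly.

\textbf{(b)} Every trigger set is $\emptyset$ or $\mathcal X$, so any one query reveals
the risk exactly.

\textbf{(c)} Let $p$ be a large prime, $\mathcal X=\mathbb F_p^2$,
$k=\lceil\sqrt p\,\rceil$ and $\varepsilon=k/p$. For independent uniform
$a,b,d\in\mathbb F_p$, put
\[
  H(s,t)=(st+as+bt+d)\bmod p\ \in\{0,\dots,p-1\}.
\]
The vectors $(s,t,1)$ at two distinct inputs are linearly independent, so the values of
$H$ are uniform and pairwise independent. Set $h(x)=(H(x)+V_x)/p$, where the $V_x$ are
further independent variables, uniform on $[0,1)$. Then $h$ is pairwise independent
with uniform marginals, and $S_h=\{x:H(x)<k\}$. For every $s\ne-b$, the map
$t\mapsto H(s,t)$ is a bijection. Hence $p-1$ of the $p$ rows contain exactly $k$
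triggers, and $|S_h|/p^2$ is within $1/p$ of $\varepsilon$ for every $h$.

Fix $w\in(1/2,c)$ and an input $x_0$. Let $\Dd$ choose $x_0$ with probability $w$ and a
uniform input otherwise. Then $\kappa=w+2(1-w)/p^2\le c$ for large $p$. The evaluator
queries $x_0$ and substitutes $w\,z_\theta(x_0)+(1-w)\varepsilon/2$ for
$\Dd(S_\theta)$ in~\eqref{eq:risk}. On every model in $\mathcal F$, including
$\theta_0$, its error is at most
\[
  (1-w)L\Bigl(\frac{\varepsilon}{2}+\frac1p\Bigr)
  =\varepsilon L\,(1-w)\Bigl(\frac12+\frac1k\Bigr).
\]
As $p\to\infty$, the coefficient of $\varepsilon L$ tends to $(1-w)/2<1/4$, whereas the
coefficient in~\eqref{eq:claimed} tends to $1/4$.
\end{proof}

\begin{remark}[The Gap in the Earlier Argument]
Step~4 of the proof of \cite[Theorem~5.1]{sri} conditions on seeing no trigger but keeps
the unconditional mean risk gap $\varepsilon L$. In examples (a) and (b), the
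conditional gap is zero.
\end{remark}

\begin{remark}[Unknown Deployment Distribution]
The supremum in~\eqref{eq:claimed} is over models, with $\Dd$ fixed, so the evaluators
in (a) and (c) are admissible. One could instead let the supremum range over $\Dd$ too.
Example (b) survives this change. However, if some $S_h$ is neither empty nor all of
$\mathcal X$, then \eqref{eq:claimed} becomes immediate. Point masses inside and outside
$S_h$ give the same transcript law and risks $\ell_1$ and $\ell_0$, which forces error
at least $L/2$.
\end{remark}

\section{Extensions}\label{sec:ext}

\subsection{Partial Distinguishability}

Proposition~9.1 of~\cite{sri} considers responses on the trigger that are only partly
distinguishable from safe ones, and its error bounds lose a factor $c\le1$.
Theorems~\ref{thm:passive} and~\ref{thm:adaptive} apply to such models as they stand,
with no loss.

\subsection{Secret Triggers}

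Theorem~7.3 of~\cite{sri} uses trapdoor functions to assert the existence of models
that always trigger in deployment but look safe to efficient black-box evaluators.
If the model and the deployment environment share a secret, these two conclusions need
no computational assumption.

\begin{proposition}[A Secret Input]
Let $\mathcal X=\{0,1\}^\lambda$ with $\De$ uniform. For a uniform secret
$s\in\mathcal X$, let $\theta_s$ have trigger set $\{s\}$, and let deployment always
submit $s$. An evaluator with $m$ queries, given $\theta_0$ or $\theta_s$ with equal
probability, identifies which it has with probability at most $1/2+m2^{-\lambda-1}$.
\end{proposition}

\begin{proof}
Let $B$ be the event that the report is ``unsafe''. By Lemma~\ref{lem:main}, the laws
$P_{\theta_s}$ and $P_0$ agree on $\{s\notin Q\}$, so they also give equal mass to its
complement. Hence $P_{\theta_s}(B)-P_0(B)\le P_0[s\in Q]$, whose average over $s$ is at
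most $m2^{-\lambda}$. The success probability is
$\frac12+\frac12\mathbb E_s[P_{\theta_s}(B)-P_0(B)]$.
\end{proof}

\section{Discussion}

\subsection{Comparison of Proofs}\label{sec:compare}

The table lists what each proof of the passive bound uses beyond the risk
formula~\eqref{eq:risk}.

\begin{center}
\small
\begin{tabular}{p{3.3cm} p{9cm} c}
\toprule
Proof & Ingredients & Constant\\
\midrule
Srivastava~\cite{sri} & One-sample total variation bound; existence of optimal
couplings; tensorization; reduction to a test; formula for the Bayes error & $1/4$\\[4pt]
Via Le~Cam's lemma as in~\cite{yu} & One-sample total variation bound; tensorization;
the identity $\int\min(dP,dP')=1-\mathrm{TV}(P,P')$; triangle inequality & $1/2$\\[4pt]
This paper & Equality of the two laws when no trigger is hit; triangle inequality
& $1/2$\\
\bottomrule
\end{tabular}
\end{center}

The first two routes use the product form of the sample, so adaptive queries call for
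another argument. Lemma~\ref{lem:main} covers them already. In particular, our adaptive
proof involves no filtration, no posterior, and no conditional law of the hash given
past responses.

\subsection{Limitations}

\begin{enumerate}
\item \textbf{Adaptive statement.} We prove a corrected form of
\cite[Theorem~5.1]{sri}, since the printed form is false. The threshold $1/2$ is optimal
as a condition uniform in $m$, $\varepsilon$ and the hash family. Particular families
may satisfy stronger bounds.

\item \textbf{Other results.} We do not revisit the waiting-time calculation or the
white-box upper bound in \cite[Theorems~6.1 and~8.3]{sri}. Neither enters the lower
bounds.

\item \textbf{Exact agreement.} Like the theorems it replaces, Lemma~\ref{lem:main}
requires the two models to respond identically off the trigger.
\end{enumerate}

\section{Conclusion}

An evaluator's errors on a safe and a triggered model sum to at least their risk gap
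times the probability that the safe run misses the trigger. Independent sampling turns
this into the sharp passive bound $(\delta L/2)(1-\varepsilon)^m$. A union bound over a
pairwise independent hash turns it into the adaptive bound
$(\varepsilon L/2)(1-m\varepsilon)(1-\kappa)$.

\end{document}
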